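\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\rho^{\mathrm d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\nF}{\nabla_{\!F}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Exact Density Control of Underactuated Heterogeneous Multi-Agent Systems: A Sharp Lie Bracket Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliding-mode control makes a single system insensitive to a disturbance only when the disturbance enters through the input channels. We show that the density of a population obeys a different rule. We consider control-affine agents on a periodic domain, with additive isotropic noise, a common input field of amplitude $M$, and unknown drifts that differ between agents and are $\alpha$-H\"older in space, $0\le\alpha<1$. Suppose that Lie brackets of the input fields up to length $r$, and no shorter, span all directions everywhere. In the continuum model, if $\alpha>1-1/r$, a local switching law with large enough $M$ brings the density exactly to a given smooth positive profile, in a time independent of the initial condition. If $\alpha<1-1/r$, no bounded input guarantees convergence, and the optimal residual error in the supremum norm has order $M^{-(1+\alpha)/(1-1/r-\alpha)}$. For unicycles at the critical value $\alpha=1/2$, the optimal error is $\exp(-\Theta(M^{4/3}))$. Above the threshold, and for drifts that are averages of pairwise terms, a fixed amplitude also gives arbitrary accuracy for sufficiently large finite populations with short-range sensing.
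\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} tasks for a large group of robots or vehicles specify only how the group should be distributed. Density control exploits this by designing a feedback law for a partial differential equation (PDE), which each agent then evaluates at its own state \cite{survey}. In practice the agents differ from one another, they are pushed by unknown currents or slopes, and they cannot move in every direction.

Maffettone, Salzano and di Bernardo \cite{source} recently asked for a density controller that rejects unknown heterogeneous drifts with no steady-state error, and proposed a switching law for this purpose. They left three problems open: guarantees for finitely many agents, implementation by local sensing, and conditions under which the task remains solvable when the input does not act on all the state variables.

The third problem appears to meet a classical obstruction. A sliding motion is invariant under a disturbance only if the disturbance lies in the span of the input fields. This is the matching condition \cite{drazenovic,utkin}, and a unicycle on a side slope violates it. For a density, however, only the divergence of the flux matters. Agents that slip sideways out of a region can be replaced by others that drive into it.

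In this paper we determine when such a replacement can be carried out exactly with bounded inputs, and how much error remains when it cannot. The matching condition gives way to an inequality between the spatial regularity of the drifts and the length of the Lie brackets of the input fields.

\subsection{Related Work and Main Contributions}
For fully actuated agents, density feedback with input-to-state stability under estimation errors is developed in \cite{zheng1,zheng2}. The law in \cite{zheng2} uses the gradient of the ratio between the actual and desired densities, as we do. Local controllers are formalized as differential operators in \cite{emerick}, and local stabilization of finite swarms is studied in \cite{nagent}. The stability analysis of \cite{source} concerns bounding systems with constant drifts. Remark~\ref{rem:source} explains why drifts that vary in space need a different treatment, even under full actuation.

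For nonholonomic agents, Khesin and Lee \cite{khesin} prove that bracket-generating fields can transport one smooth positive density to another. Elamvazhuthi and Berman \cite{elam} stabilize densities under the same condition. Backstepping is used in \cite{zheng3} to control the position density of heterogeneous mobile robots. These designs use a known model of the agents and do not address exact rejection of unknown, unmatched drifts.

Our controller combines known ideas. Its switching term is a sub-Riemannian version of the total variation flow, whose finite-time extinction is classical \cite{andreu}. Switching on the state of an observer is a standard sliding-mode technique \cite{utkin}. The critical case for unicycles rests on two theorems of Naor and Young \cite{ny} about the Heisenberg group.

We work on a periodic domain, with additive isotropic noise and a smooth positive target. Let $M$ be the input amplitude, $\alpha\in[0,1)$ the H\"older exponent of the drifts, and $r$ the bracket length. The main contributions are:
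\begin{itemize}
\item a static local law that, for large $M$, gives zero error in the continuum model after a fixed time, whenever $r=1$ or $\alpha>1-1/r$ (Theorem~\ref{th:reach});
\item a proof that exact rejection is impossible when $\alpha<1-1/r$ or the brackets fail to span, with matching bounds on the optimal supremum-norm error for finite $r$ (Theorems~\ref{th:residual} and~\ref{th:lower}). If the length $r$ is needed on an open set, this extends to a necessary and sufficient condition (Corollary~\ref{cor:iff});
\item the optimal error for unicycles at every $\alpha$, including the law $\exp(-\Theta(M^{4/3}))$ at $\alpha=1/2$ (Theorem~\ref{th:unicycle});
\item for $\alpha>1-1/r$ and averaged pairwise drifts, a uniform-in-time guarantee for finite populations with local sensing, at an amplitude that does not depend on the required accuracy (Theorem~\ref{th:finite}).
\end{itemize}

Sections~\ref{sec:model} and~\ref{sec:problem} give the model and the problem. Section~\ref{sec:design} develops the controller, and Section~\ref{sec:limits} proves the converse results. Section~\ref{sec:applications} treats examples, and Section~\ref{sec:conclusions} discusses what remains open.

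\section{Mathematical Modeling}\label{sec:model}
Let $\Omega=(\R/2\pi\mathbb Z)^n$. The state $x_i\in\Omega$ of agent $i\in\{1,\dots,N\}$ obeys
\begin{multline}\label{eq:micro}
\mathrm dx_i=\big[f_0(x_i)+F(x_i)u_i+g_i(t,X)\big]\mathrm dt\\+\sqrt{2D}\,\mathrm dW_i .
\end{multline}
Here $X=(x_1,\dots,x_N)$, the $W_i$ are independent standard Wiener processes, $f_0$ is a known drift, and $g_i$ is unknown. The columns $f_1,\dots,f_m$ of $F$ are the input fields. The model of \cite{source} has $f_0=0$ and $F=I$. All agents use the same input field:
\[
u_i=U(x_i,t),\qquad |U|\le M .
\]

In the continuum description, agents have types $a$ in an arbitrary probability space $(\mathcal A,\pi)$. Type $a$ has drift $g_a(x,t)$ and probability density $\rho_a$, with
\begin{equation}\label{eq:types}
\partial_t\rho_a+\nabla\cdot[\rho_a(f_0+FU+g_a)]=D\nabla^2\rho_a .
\end{equation}
Only the total density $\rho=\int\rho_a\dd\pi$ is measured. It satisfies
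\begin{equation}\label{eq:total}
\partial_t\rho+\nabla\cdot(\rho FU+\Gamma)=D\nabla^2\rho ,
\end{equation}
where $\Gamma=\int\rho_a(f_0+g_a)\dd\pi$ is an unknown flux. Solutions are defined by Duhamel's formula with the heat kernel $G_t$ of $D\nabla^2$. For a bounded measurable drift and any initial probability measure, \eqref{eq:types} has a unique solution, which is positive and H\"older continuous for $t>0$ \cite{aronson}.

We write $\|\cdot\|_p$ for the $\Lp^p(\Omega)$ norm and $\nF\varphi=F^\top\nabla\varphi$ for the gradient along the input fields. We also use
\begin{align*}
\omega_p(\varphi,s)&=\sup_{|y|\le s}\|\varphi(\cdot+y)-\varphi\|_p,\\
\|g\|_{C^\alpha}&=\sup|g|+\sup_{x\ne y}\frac{|g(x)-g(y)|}{|x-y|^\alpha}.
\end{align*}
For $\alpha=0$, the last norm requires only boundedness. Integrals without a stated domain are over $\Omega$.

\section{Problem Statement}\label{sec:problem}
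The goal is to drive the error $e=\rd-\rho$ to zero, where $\rd$ is a desired density. The following assumptions hold throughout.

\begin{assumption}\label{ass:data}
The fields $f_0,\dots,f_m$ are smooth and $D>0$. The density $\rd$ is smooth and positive, with $\int\rd=1$.
\end{assumption}

\begin{assumption}\label{ass:drift}
The drifts are jointly measurable in $(a,x,t)$, and $\|g_a(\cdot,t)\|_{C^\alpha}\le K$ for all $a,t$, where $K>0$ and $\alpha\in[0,1)$ are given.
\end{assumption}

No regularity in time and no relation between $g_a$ and $F$ is required. A population is \emph{admissible} if it satisfies Assumption~\ref{ass:drift} and $\rho(0)$ is bounded.

Let $r(x)$ be the least integer such that the Lie brackets of $f_1,\dots,f_m$ of length at most $r(x)$ span $\R^n$ at $x$. The fields themselves have length one, and $r(x)=\infty$ if no such integer exists. Set
\[
r=\sup_{x\in\Omega} r(x),\qquad \theta=1-1/r .
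\]
By compactness, the supremum is attained. Full actuation means $r=1$. We call the system \emph{nonsingular} if $r<\infty$ and $r(x)=r$ on some nonempty open set.

A \emph{controller} is a causal rule, possibly set-valued, that selects a measurable $U$ with $|U|\le M$ from the history of $\rho$. It must admit a closed-loop solution for every admissible population. The optimal residual error is
\begin{equation}\label{eq:value}
\Err_p(M)=\inf_{\text{controllers}}\ \sup\ \limsup_{t\to\infty}\|e(t)\|_p ,
\end{equation}
where the supremum is over admissible populations and their closed-loop solutions. We ask whether $\Err_p(M)$ vanishes for a finite $M$ and, if not, how it decays.

Constants $c,C>0$ may change from line to line. They depend only on $n,f_0,F,D,\rd,K,\alpha$, and never on $M$ or the population.

\section{Control Design}\label{sec:design}
In this section $r<\infty$ and $M\ge2$. We put
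\[
\tau=M^{-2},\qquad \beta=(1+\theta)/2\in(\theta,1).
\]
Heterogeneity creates a circular difficulty. The amplitude needed to cancel $\nabla\cdot\Gamma$ depends on the regularity of $\Gamma$. But $\Gamma$ contains the unmeasured densities $\rho_a$, which a strong switching input can make rough. We first show that this effect costs only order $M^\beta$, which the input can dominate. We then design the feedback and pass to finitely many agents.

\subsection{Bounding the unknown flux}
\begin{lemma}\label{lem:flux}
For every input with $|U|\le M$, we have $|\Gamma|\le C\rho$. Moreover, for all $t\ge0$ and $s>0$,
\begin{gather}
\sup_{t\le t'\le t+\tau}\|\rho(t')\|_\infty\le C\|\rho(t)\|_\infty,\label{eq:sup}\\
\|\rho(t+\tau)\|_\infty\le CM^n,\label{eq:smoothing}\\
\omega_\infty(\Gamma(t+\tau),s)\le C\|\rho(t)\|_\infty\big[s^\alpha+(Ms)^\beta\big].\label{eq:modulus}
\end{gather}
\end{lemma}
\begin{proof}
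The first claim is immediate. It shows that \eqref{eq:total} is a Fokker--Planck equation with drift bounded by $CM$. After the rescaling $(x,t)\mapsto(Mx,M^2t)$, the drift is bounded by $C$. By Aronson's estimate \cite{aronson}, the fundamental solution on $\R^n$ over a time $\sigma\le\tau$ is therefore at most $C\sigma^{-n/2}\exp(-c|x-y|^2/\sigma)$. This gives \eqref{eq:sup} and \eqref{eq:smoothing}.

For $k=0,1$, the heat kernel satisfies
\begin{equation}\label{eq:heat}
\omega_1(\nabla^kG_\sigma,s)\le Cs^\beta\sigma^{-(k+\beta)/2}.
\end{equation}
Write Duhamel's formula for $\rho_a$ on $[t,t+\tau]$ at $x+y$ and at $x$, where $|y|\le s$. Subtract, bound each drift by $CM$, and integrate over $a$. Since $\rho_a\ge0$, only the total density remains on the right:
\begin{align*}
&\int_{\mathcal A}|\rho_a(x+y,t+\tau)-\rho_a(x,t+\tau)|\dd\pi\\
&\quad\le C\|\rho(t)\|_\infty s^\beta\Big[\tau^{-\beta/2}+M\int_0^\tau\sigma^{-(1+\beta)/2}\dd\sigma\Big]\\
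&\quad\le C\|\rho(t)\|_\infty(Ms)^\beta .
\end{align*}
Together with the H\"older bound on $f_0+g_a$, this gives \eqref{eq:modulus}.
\end{proof}

\subsection{Bracket inequalities}
The next lemma is a standard consequence of sub-Riemannian geometry.

\begin{lemma}\label{lem:bracket}
There is $q>1$ such that every $\varphi\in H^1(\Omega)$, with mean $\bar\varphi$, satisfies
\begin{align}
\omega_1(\varphi,s)&\le C\min(s,1)^{1/r}\|\nF\varphi\|_1,\label{eq:translation}\\
\|\varphi-\bar\varphi\|_q&\le C\|\nF\varphi\|_1 .\label{eq:sobolev}
\end{align}
\end{lemma}
\begin{proof}
Let $B(x,\sigma)$ denote the balls of the control distance $d_F$. By \cite{nsw}, $d_F(x,y)\le C|x-y|^{1/r}$ and the volume of these balls is doubling. For small $\sigma$, the Poincar\'e inequality
\[
\int_{B(x,\sigma)}|\varphi-\varphi_{B}|\le C\sigma\int_{B(x,2\sigma)}|\nF\varphi|
\]
holds, where $\varphi_B$ is the mean on $B(x,\sigma)$; see \cite{jerison} and \cite[Sec.~11]{hk}.

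For small $s$, take $\sigma=Cs^{1/r}$ and a maximal $\sigma$-separated set $\{x_j\}$. If $|y|\le s$, then $B(x_j,\sigma)+y\subset B(x_j,2\sigma)$. Hence
\[
\int_{B(x_j,\sigma)}|\varphi(\cdot+y)-\varphi|\le C\sigma\int_{B(x_j,4\sigma)}|\nF\varphi| .
\]
The small balls cover $\Omega$ and the large ones have bounded overlap. Summing proves \eqref{eq:translation} for small $s$. Larger $s$ follow from subadditivity and compactness of $\Omega$. Thus $\varphi-\bar\varphi$ is controlled in the Besov space $B^{1/r}_{1,\infty}$, which embeds in $\Lp^q$ when $n(1-1/q)<1/r$ \cite[Ch.~3]{st}.
\end{proof}

\begin{lemma}\label{lem:pairing}
For a bounded vector field $v$, $\varphi\in H^1(\Omega)$ and $\delta\ge0$,
\[
\Big|\int(G_{\delta^2}*v)\cdot\nabla\varphi\Big|\le C\int_\delta^\infty\omega_\infty(v,s)\,\omega_1(\varphi,s)\frac{\mathrm ds}{s^2},
\]
where $G_0*v=v$.
\end{lemma}
\begin{proof}
The function $P(t)=\int(G_t*v)\cdot\nabla\varphi$ tends to zero as $t\to\infty$, and
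\[
P'(t)=-D\int\nabla\cdot(G_{t/2}*v)\,\nabla^2(G_{t/2}*\varphi).
\]
Derivatives of a Gaussian have zero mean, and $\omega_p(\cdot,|y|)\le(1+|y|/\sqrt t)\,\omega_p(\cdot,\sqrt t)$. Therefore
\[
|P'(t)|\le Ct^{-3/2}\omega_\infty(v,\sqrt t)\,\omega_1(\varphi,\sqrt t).
\]
Integrate over $t>\delta^2$ and put $t=s^2$.
\end{proof}

For $4\le L\le\infty$ and $r\ge2$, define
\begin{equation}\label{eq:Lambda}
\Lambda(L)=\sup_{\|\nF\varphi\|_1\le1}\int_0^\infty\min(1,Ls^2)\,s^{\alpha-2}\omega_1(\varphi,s)\dd s .
\end{equation}
For $r=1$, set $\Lambda\equiv1$. This quantity bounds the amplitude needed to cancel a $C^\alpha$ flux down to the length scale $L^{-1/2}$. By \eqref{eq:translation},
\begin{equation}\label{eq:Lambdabound}
\Lambda(L)\le C\begin{cases}1,&\alpha>\theta\text{ or }r=1,\\ \log L,&\alpha=\theta,\\ L^{(\theta-\alpha)/2},&\alpha<\theta .\end{cases}
\end{equation}

\subsection{Macroscopic control design}
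Let $\operatorname{Sign}(\xi)=\{\xi/|\xi|\}$ for $\xi\ne0$, and let $\operatorname{Sign}(0)$ be the closed unit ball. The control law is
\begin{equation}\label{eq:law}
U\in-M\operatorname{Sign}(\nF h),\qquad h=\hat\rho/\rd .
\end{equation}
In the \emph{static} version, denoted by $L=\infty$, we take $\hat\rho=\rho$. For a finite gain $L$, we take the state of the observer
\begin{equation}\label{eq:observer}
\partial_t\hat\rho+\nabla\cdot(\rho FU)=D\nabla^2\hat\rho+L(\rho-\hat\rho),
\end{equation}
with $\hat\rho(0)=\rho(0)$. Both versions are local in space. A closed-loop solution consists of a measurable $U$ and the corresponding densities, such that \eqref{eq:law} holds almost everywhere.

The observer error $w=\rho-\hat\rho$ is
\begin{equation}\label{eq:w}
w(t)=-\int_0^t\ee^{-L\sigma}\,\nabla\cdot\big(G_\sigma*\Gamma(t-\sigma)\big)\dd\sigma .
\end{equation}
Consequently $\int\hat\rho=1$, and
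\begin{gather}
\partial_t\hat\rho+\nabla\cdot(\rho FU+\hat\Gamma)=D\nabla^2\hat\rho,\label{eq:hat}\\
\hat\Gamma(t)=\int_0^tL\ee^{-L\sigma}G_\sigma*\Gamma(t-\sigma)\dd\sigma .\notag
\end{gather}
For $L=\infty$, put $w=0$ and $\hat\Gamma=\Gamma$. The fluxes in \eqref{eq:hat} are bounded. On finite time intervals we thus have $\hat\rho\in\Lp^2_tH^1_x$ and $\partial_t\hat\rho\in\Lp^2_tH^{-1}_x$, which justifies the energy computations below.

\begin{theorem}[Global finite-time convergence]\label{th:reach}
Let $r<\infty$. There are $c_0,M_0>0$ with the following property. If $M\ge M_0$, $M^2\le L\le\infty$ and $\Lambda(L)\le c_0M$, then every closed-loop solution for an admissible population satisfies
\[
\hat\rho(t)=\rd\quad\text{for }t\ge\frac CM\Big(1+\log\|\rho(0)/\rd\|_\infty\Big).
\]
If $r=1$ or $\alpha>\theta$, the static law with $M\ge M_0$ gives
\[
\rho(t)=\rd\quad\text{for all }t\ge C\,\frac{\log M}{M},
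\]
whatever the initial condition.
\end{theorem}

\begin{proof}
We push down an upper barrier for $h$. Let $S(t)=C_1\|\rho(0)/\rd\|_\infty$ on $[0,2\tau]$. Afterwards, let
\begin{equation}\label{eq:barrier}
S'=-\gamma MS\,(1-1/S)^{1/q}
\end{equation}
until $S$ reaches $1$, where it stays. The constants $C_1\ge2$ and $\gamma\in(0,1]$ are chosen below. Since $q>1$, the value $1$ is reached within the time stated in the theorem. Also,
\begin{equation}\label{eq:slow}
S(t-\sigma)\le\ee^{M\sigma}S(t),\qquad \ee^{M\tau}\le2,\qquad M\le L/2 .
\end{equation}
We claim that, at all times,
\begin{equation}\label{eq:claim}
h\le S,\qquad |w|\le S\rd/2 .
\end{equation}
By \eqref{eq:sup} and \eqref{eq:w}, this holds on $[0,2\tau]$ if $C_1$ is large. Assume that it holds on $[0,t_0]$, with $t_0\ge2\tau$. We extend it to $[0,t_0+\tau]$.

\emph{Step 1: observer error.} On $[0,t_0]$ we have $\rho\le\frac32S\rd$. By \eqref{eq:sup} and \eqref{eq:slow}, it follows that $\rho+|\Gamma|\le CS$ on $[0,t_0+\tau]$. On that interval, for finite $L$,
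\[
\|w(t)\|_\infty\le CS(t)\int_0^\infty\frac{\ee^{-L\sigma/2}}{\sqrt\sigma}\dd\sigma\le\frac{CS(t)}M .
\]
For large $M$, this is the second inequality in \eqref{eq:claim}.

\emph{Step 2: unknown flux.} We show that, for $t\in[t_0,t_0+\tau]$ and $\varphi\in H^1$,
\begin{equation}\label{eq:matched}
\Big|\int\hat\Gamma(t)\cdot\nabla\varphi\Big|\le CS(t)\big[\Lambda(L)+M^\beta\big]\|\nF\varphi\|_1 .
\end{equation}
For $r=1$, this follows from $|\hat\Gamma|\le CS$ and $|\nabla\varphi|\le C|\nF\varphi|$. Let $r\ge2$. Since $\theta<\beta<1$, \eqref{eq:translation} gives
\[
\int_0^\infty s^{\beta-2}\omega_1(\varphi,s)\dd s\le C\|\nF\varphi\|_1 .
\]
For $L=\infty$, \eqref{eq:matched} now follows from \eqref{eq:modulus} and Lemma~\ref{lem:pairing} with $\delta=0$.

For finite $L$, the fields $v_\sigma=G_{\sigma/2}*\Gamma(t-\sigma)$ satisfy
\[
\omega_\infty(v_\sigma,s)\le CS(t-\sigma)\big[s^\alpha+(Ms)^\beta\big].
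\]
If $t-\sigma\ge\tau$, this follows from \eqref{eq:modulus}. Otherwise $\sigma>\tau$, and it follows from \eqref{eq:heat}. Apply Lemma~\ref{lem:pairing} to $v_\sigma$ with $\delta^2=\sigma/2$, and integrate against $L\ee^{-L\sigma}$. We obtain \eqref{eq:matched} from \eqref{eq:slow} and
\[
\int_0^{2s^2}L\ee^{-L\sigma/2}\dd\sigma\le2\min(1,Ls^2).
\]

\emph{Step 3: Lyapunov functional.} Let $z=(h-S)_+$ and $V=\frac12\int\rd z^2$. By \eqref{eq:hat},
\begin{multline}\label{eq:V}
V'=\int\rho\,U\cdot\nF z+\int\hat\Gamma\cdot\nabla z\\-D\int\nabla\hat\rho\cdot\nabla z+|S'|\int\rd z .
\end{multline}
On $\{z>0\}$ we have $\rho=h\rd+w\ge S\rd/2$ and $\nF z=\nF h$. Elsewhere $\nabla z=0$ almost everywhere. By \eqref{eq:law}, the first term is at most $-cMS\|\nF z\|_1$. The second term is bounded by \eqref{eq:matched}.

On $\{z>0\}$ we also have $\nabla\hat\rho=\rd\nabla z+(S+z)\nabla\rd$. The third term therefore equals
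\[
-D\int\rd|\nabla z|^2+D\int\Big(Sz+\frac{z^2}2\Big)\nabla^2\rd .
\]
By $\int\nabla^2\rd=0$ and \eqref{eq:sobolev}, this is at most $CS\|\nF z\|_1+CV$.

For the last term, let $\lambda=\int_{\{z=0\}}\rd$. Since $\rho\ge0$, Step~1 gives $h\ge-S/2$. Thus
\[
1=\int h\rd\ge S(1-\lambda)-S\lambda/2,
\]
so $\lambda\ge\frac23(1-1/S)$. Restricting the norm in \eqref{eq:sobolev} to $\{z=0\}$ gives $\bar z\lambda^{1/q}\le C\|\nF z\|_1$. By \eqref{eq:barrier}, the last term is at most $C\gamma MS\|\nF z\|_1$.

Collecting these bounds,
\[
V'\le CV-S\big[(c-C\gamma)M-C\Lambda(L)-CM^\beta\big]\|\nF z\|_1 .
\]
The constants do not depend on $t_0$. Choose $\gamma$ and $c_0$ small, and then $M_0$ large, so that the bracket is nonnegative. Since $V(t_0)=0$, Gr\"onwall's lemma gives $V=0$ on $[t_0,t_0+\tau]$. This proves \eqref{eq:claim}.

Once $S=1$, we have $\hat\rho\le\rd$. Both have unit mass, so they coincide. For the last assertion, $\Lambda(\infty)$ is finite by \eqref{eq:Lambdabound}. Enlarge $M_0$ accordingly, and apply the first assertion from time $\tau$, using \eqref{eq:smoothing}.
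\end{proof}

\begin{remark}
The static law uses neither the types nor the Lie brackets, and it depends on $f_0,D,K,\alpha$ only through $M_0$. The theorem also covers interacting agents, provided the drifts realized along the solution satisfy Assumption~\ref{ass:drift}.
\end{remark}

\begin{remark}[Why the law switches on a gradient]\label{rem:source}
On the circle, the constant-gain law of \cite{source} switches on $e$ and gives $|(\rho U)_x|\le k_p|e|+2k_s$. Take the admissible drift $g=cj^{-\alpha}\sin jx$ and the test function $\varphi=-\cos jx$. If $e\to0$ in $\Lp^2$, then
\[
\liminf_{t\to\infty}\frac{\mathrm d}{\mathrm dt}\int\varphi\rho\ge cj^{1-\alpha}\int\rd\sin^2jx-C(1+k_s).
\]
For large $j$ the right-hand side is positive, although $\int\varphi\rho$ is bounded. Hence convergence for the constant drifts $\pm K$ does not imply convergence for the drifts between them.
\end{remark}

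\subsection{Closed-loop analysis and extensions}
\subsubsection{Existence of closed-loop solutions}
Our results hold for every solution, so we do not need uniqueness.

\begin{proposition}\label{prop:exist}
For every admissible population and every $L\in[M^2,\infty]$, a closed-loop solution exists for all $t\ge0$.
\end{proposition}
\begin{proof}
Suppose that $U$ has been constructed up to time $t_0\ge0$. The set $\mathcal U$ of its continuations to $[t_0,t_0+1]$ with $|U|\le M$ is convex, compact and metrizable in the weak $\Lp^2$ topology. Define
\[
J(U,U')=\iint\rho\,\nF h\cdot(U-U'),
\]
where $\rho$ and $h$ are generated by $U$, and the time integral is over this interval.

Let $U$ converge weakly along a sequence. By the H\"older estimates and uniqueness for \eqref{eq:types}, each $\rho_a$ converges in $\Lp^1$ in space and time. Hence $\rho,\Gamma,\hat\Gamma$ and $h$, which are bounded, converge in $\Lp^2$. Moreover, $\nabla h$ and the final value of $h$ converge weakly. Testing \eqref{eq:hat} with $h$ gives
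\begin{multline}\label{eq:energy}
\iint\rho\,U\cdot\nF h=\frac12\Big[\int\rd h^2\Big]_{t_0}^{t_0+1}+D\iint\rd|\nabla h|^2\\+\iint(Dh\nabla\rd-\hat\Gamma)\cdot\nabla h .
\end{multline}
It follows that $J$ is lower semicontinuous in $U$. It is affine in $U'$, and $J(U,U)=0$. Under these conditions, Ky Fan's inequality \cite{fan} provides $U$ with $J(U,U')\le0$ for all $U'\in\mathcal U$. Taking $U'\in-M\operatorname{Sign}(\nF h)$ and using $\rho>0$ gives \eqref{eq:law}. Repeat on successive intervals.
\end{proof}

\subsubsection{Extension to rougher drifts}
At or below the threshold, we use the observer to filter out the scales that the input cannot cancel.

\begin{theorem}[Residual error]\label{th:residual}
Let $2\le r<\infty$. For all large $M$, the law \eqref{eq:law}--\eqref{eq:observer} with a suitable gain $L$ gives
\[
\Err_\infty(M)\le\begin{cases}CM^{-(1+\alpha)/(\theta-\alpha)},&\alpha<\theta,\\ \exp(-cM),&\alpha=\theta.\end{cases}
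\]
\end{theorem}
\begin{proof}
Let $L<\infty$ satisfy the conditions of Theorem~\ref{th:reach}. After a finite time, $e=-w$ and $\rho\le\frac32\rd$. In \eqref{eq:w}, the contribution of earlier times decays exponentially. For the remaining times, use \eqref{eq:modulus} and
\[
\|\nabla\cdot(G_\sigma*\Gamma)\|_\infty\le C\sigma^{-1/2}\omega_\infty(\Gamma,\sqrt\sigma).
\]
This gives
\begin{equation}\label{eq:residual}
\limsup_{t\to\infty}\|e(t)\|_\infty\le C\big[L^{-\frac{1+\alpha}2}+M^\beta L^{-\frac{1+\beta}2}\big].
\end{equation}
For $\alpha<\theta$, take $L=(cM)^{2/(\theta-\alpha)}$. This is allowed by \eqref{eq:Lambdabound}, and it exceeds $M^2$ for large $M$. The second term in \eqref{eq:residual} is at most a constant times the first, because $\beta(1-\theta)\ge\alpha(1-\beta)$. For $\alpha=\theta$, take $L=\exp(cM)$.
\end{proof}

\subsection{Discretization}
We return to \eqref{eq:micro}, with drifts of the form
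\begin{equation}\label{eq:pairwise}
g_i(t,X)=\frac1N\sum_{j=1}^Nb_{ij}(x_i,x_j,t).
\end{equation}
The $b_{ij}$ are unknown measurable functions with $\|b_{ij}(\cdot,y,t)\|_{C^\alpha}\le K$. Individual drifts are included by taking $b_{ij}$ independent of $j$ and $y$.

Let $\eta_\ell$ be a smooth, even, nonnegative mollifier of radius $\ell$, and let $\mu^N=N^{-1}\sum_i\delta_{x_i}$. For a measure $\mu$, define
\begin{equation}\label{eq:sampled}
\psi=\eta_\ell*\frac{\eta_\ell*\mu}{\rd},\qquad
U^\ell[\mu]=-\frac{M\,\nF\psi}{\max(|\nF\psi|,\ell)} .
\end{equation}
Agent $i$ applies $u_i=U^\ell[\mu^N](x_i)$. This requires only the states of the agents within distance $2\ell$ of $x_i$. The closed loop has a bounded measurable drift, hence a unique strong solution \cite{veretennikov}.

\begin{theorem}[Finite populations]\label{th:finite}
Let $\alpha>\theta$ and fix a sufficiently large $M$. There are constants $C_\ell$ and a function $\varepsilon(\ell)$, tending to zero as $\ell\to0$, such that
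\[
\sup_{t\ge1}\E\|\rd-\eta_\ell*\mu^N(t)\|_2^2\le\varepsilon(\ell)+\frac{C_\ell}N
\]
for all $N$, all initial states, and all drifts \eqref{eq:pairwise}. Here $C_\ell$ and $\varepsilon$ may depend on $M$.
\end{theorem}
\begin{proof}
By conditioning at time $t-1$, it suffices to treat $t=1$ and deterministic initial states.

\emph{Step 1: comparison with a continuum.} We use the relative entropy method \cite{jabin}. Consider \eqref{eq:types} with $N$ equally weighted types, initial laws $\delta_{x_i(0)}$, input $U^\ell[\rho]$, and drifts
\[
\frac1N\sum_j\int b_{ij}(x,y,t)\rho_j(y,t)\dd y .
\]
These drifts satisfy Assumption~\ref{ass:drift}. All coefficients are bounded and Lipschitz functions of the laws in total variation, so Duhamel's formula gives a solution by contraction. Let $Q$ be the law of the associated $N$ independent diffusions.

Let $\Delta_i(t,X)$ be the difference between the total drifts of agent $i$ in the two systems. It is bounded by $C_\ell$ times the sum of the norms of two averages over $j$. Under $Q$, given $x_i$, the terms with $j\ne i$ are independent, centered and bounded, and the term $j=i$ is bounded. Hoeffding's inequality gives $\E_Q\exp(c_\ell N|\Delta_i|^2)\le2$. By convexity, $\E_Q\exp(c_\ell\sum_i|\Delta_i|^2)\le2$.

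Let $H(t)$ be the relative entropy of the true path law on $[0,t]$ with respect to $Q$. Girsanov's formula and the inequality $\E Y\le H+\log\E_Q\ee^Y$ yield
\[
H(t)=\frac1{4D}\int_0^t\E\sum_i|\Delta_i|^2\dd s\le C_\ell\int_0^t(H(s)+1)\dd s .
\]
So $H(1)\le C_\ell$. Applying the same two inequalities, Hoeffding's and the entropy inequality, at each point of $\Omega$ gives
\[
\E\|\eta_\ell*(\mu^N-\rho)(1)\|_2^2\le C_\ell/N .
\]

\emph{Step 2: the limit $\ell\to0$.} Take any sequence $\ell\to0$ and any solutions $\rho^\ell$ of the continuum model under \eqref{eq:sampled}. Their types, initial laws and drifts may vary with $\ell$, subject to Assumption~\ref{ass:drift}. It suffices to show that $\rho^\ell(1)\to\rd$ uniformly along a subsequence.

On $[\tau,1]$, the $\rho^\ell$ are bounded by $CM^n$, uniformly H\"older continuous, and bounded in $\Lp^2_tH^1_x$. Along a subsequence, $\rho^\ell\to\rho$ uniformly, while $U^\ell\to U$ and $\Gamma^\ell\to\Gamma$ weakly. The limit satisfies \eqref{eq:total} and the bounds of Lemma~\ref{lem:flux}, for almost every time.

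Put $h=\rho/\rd$ and $h^\ell=(\eta_\ell*\rho^\ell)/\rd$. Both $h^\ell$ and $\psi^\ell$ converge to $h$ uniformly, and their gradients converge weakly. From now on, time integrals are over $[2\tau,1]$. Since $\alpha>0$, \eqref{eq:modulus} gives the $\Gamma^\ell$ a common spatial modulus of continuity there. Approximating them uniformly by a fixed mollification and integrating by parts shows that
\[
\iint\Gamma^\ell\cdot\nabla\psi^\ell\to\iint\Gamma\cdot\nabla h .
\]
Testing the equation of $\rho^\ell$ with $\psi^\ell$ gives \eqref{eq:energy}, with $\psi^\ell$ in the two flux terms and $h^\ell$ in the others. By weak lower semicontinuity,
\begin{align*}
\iint\rho\,U\cdot\nF h&\le\liminf\iint\rho^\ell U^\ell\cdot\nF\psi^\ell\\&\le-M\iint\rho\,|\nF h| .
\end{align*}
The second inequality uses $U^\ell\cdot\nF\psi^\ell\le M\ell-M|\nF\psi^\ell|$. Thus the limit satisfies the static law \eqref{eq:law} on $[2\tau,1]$.

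For $L=\infty$, the proof of Theorem~\ref{th:reach} used only \eqref{eq:total}, \eqref{eq:law} and the bounds of Lemma~\ref{lem:flux}. It gives $\rho(1)=\rd$ as soon as $2\tau+C\log M/M<1$.
\end{proof}

\section{Performance Limits}\label{sec:limits}
The following bounds use one static drift shared by all agents. They hold for every input with $|U|\le M$, even one chosen with full knowledge of that drift.

\begin{theorem}[Impossibility of exact rejection]\label{th:lower}
For all large $M$, the following statements hold.
\begin{enumerate}
\item[(a)] If $r<\infty$ and $\alpha<\theta$, then $\Err_1(M)>0$ and
\[
\Err_\infty(M)\ge cM^{-(1+\alpha)/(\theta-\alpha)}.
\]
For a nonsingular system, $\Err_1(M)$ obeys the same bound.
\item[(b)] If the system is nonsingular and $\alpha=\theta>0$, then $\Err_1(M)\ge\exp(-CM^2)$.
\item[(c)] If $r=\infty$, then $\Err_1(M)>0$ for every $\alpha\in[0,1)$.
\end{enumerate}
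\end{theorem}
\begin{proof}
For a common static drift $g$ and a smooth function $\varphi$, let
\[
\Psi=(f_0+g)\cdot\nabla\varphi-M|\nF\varphi|+D\nabla^2\varphi .
\]
For any input,
\[
\frac{\mathrm d}{\mathrm dt}\int\varphi\rho\ge\int\Psi\rho\ge\int\Psi\rd-\|\Psi\|_{p'}\|e\|_p,
\]
where $p'$ is the exponent conjugate to $p$. Since $\int\varphi\rho$ is bounded,
\begin{equation}\label{eq:test}
\Err_p(M)\ge\frac{\int\Psi\rd}{\|\Psi\|_{p'}} .
\end{equation}
Integrating the terms with $f_0$ and $D$ by parts gives
\begin{equation}\label{eq:numerator}
\int\Psi\rd\ge\int\rd g\cdot\nabla\varphi-CM\|\nF\varphi\|_1-C\|\varphi\|_1 .
\end{equation}

(a) At a point where $r(x)=r$, take privileged coordinates $\xi_1,\dots,\xi_n$ \cite[Ch.~2]{jean}. They have weights $1=\kappa_1\le\dots\le\kappa_n=r$. On the box $\{|\xi_l|\le s^{\kappa_l}\text{ for all }l\}$ they satisfy $|\nF\xi_l|\le Cs^{\kappa_l-1}$. Fix a nonzero smooth $\chi$ with compact support in $(-1,1)^n$. For small $s$, set
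\[
\varphi_s=s\,\chi(\xi_1/s^{\kappa_1},\dots,\xi_n/s^{\kappa_n}).
\]
This function is supported in the box, whose volume we call $A_s$, and
\begin{equation}\label{eq:bump}
\begin{gathered}
|\nF\varphi_s|\le C,\qquad\|\varphi_s\|_{W^{k,\infty}}\le Cs^{1-kr}\ \ (k\le2),\\
\int|\nabla\varphi_s|^2\ge cs^{2-2r}A_s .
\end{gathered}
\end{equation}
Let $g_s=c\,s^{r-1+r\alpha}\nabla\varphi_s$, with $c$ small. Then
\begin{equation}\label{eq:gs}
|g_s|\le Cc\,s^{r\alpha},\qquad|\nabla g_s|\le Cc\,s^{r(\alpha-1)},
\end{equation}
so $\|g_s\|_{C^\alpha}\le K$. By \eqref{eq:numerator},
\[
\int\Psi\rd\ge A_s\big(cs^{-r(\theta-\alpha)}-CM\big).
\]
Choose $s$ so that $cs^{-r(\theta-\alpha)}=2CM$. Then $|\Psi|\le Cs^{1-2r}$, and \eqref{eq:test} gives
\[
\Err_p(M)\ge cA_s^{1/p}s^{r(1+\alpha)}\ge cA_s^{1/p}M^{-(1+\alpha)/(\theta-\alpha)} .
\]

Suppose now that the system is nonsingular. Points near which the dimensions of all bracket spans are constant form an open dense set, so there is such a point with $r(x)=r$. Near it, privileged coordinates can be chosen with uniform constants, and their boxes are uniformly comparable to $d_F$-balls of radius $s$ \cite[Ch.~2]{jean}. By the doubling property, there is a disjoint family of these boxes with total volume at least $c$. The sum of the corresponding functions satisfies \eqref{eq:bump} with $A_s\ge c$. This completes (a).

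(b) Use these last functions at the scales $s_j=2^{-j}s_0$, for $j=1,\dots,J$. With independent uniform signs $\epsilon_j$, let
\[
\varphi=\sum_j\epsilon_j\varphi_{s_j},\qquad g=\sum_j\epsilon_jg_{s_j}.
\]
Since $0<\alpha<1$, \eqref{eq:gs} gives
\[
|g(x+y)-g(x)|\le Cc\sum_j s_j^{r\alpha}\min(1,|y|/s_j^r)\le Cc|y|^\alpha .
\]
So $g$ is admissible for small $c$, uniformly in $J$. Cross terms vanish on averaging over the signs. Hence $\E\int\rd g\cdot\nabla\varphi\ge cJ$ and $\E\|\nF\varphi\|_1\le C\sqrt J$. For $J$ of order $M^2$ with a large constant, some choice of signs gives $\int\Psi\rd\ge1$. Since $\|\Psi\|_\infty\le\ee^{CJ}$, the claim follows from \eqref{eq:test}.

(c) Let $r(x^*)=\infty$, and choose $r'=2k+1$ with $\alpha<1-1/r'$. If $F(x^*)=0$, then $s\chi((x-x^*)/s^{r'})$ satisfies \eqref{eq:bump} with $r'$ in place of $r$. The argument for (a) then applies.

Otherwise, some input field $f_j$ is nonzero at $x^*$. Add the input fields $\zeta^k\partial_{x_l}$, $l=1,\dots,n$, where $\zeta=\sum_l(1-\cos(x_l-x_l^*))$. They span $\R^n$ away from $x^*$. At $x^*$, every bracket of length at most $2k$ that involves them vanishes. Bracketing them $2k$ times with $f_j$ gives nonzero multiples of the $\partial_{x_l}$. The enlarged system therefore has bracket length $r'$. The bound in (a) holds for all its inputs, which include the original ones.
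\end{proof}

Since $\Err_p$ is nonincreasing in $M$, Theorems~\ref{th:reach}, \ref{th:residual} and~\ref{th:lower} give the following characterization.

\begin{corollary}[Bracket condition for exact rejection]\label{cor:iff}
Suppose that the system is nonsingular, or that $\alpha\ne\theta$. For each $p\in[1,\infty]$, $\Err_p(M)=0$ for some finite $M$ if and only if
\[
r=1\qquad\text{or}\qquad r<\frac1{1-\alpha}.
\]
If $r<\infty$ and $\alpha<\theta$, then
\[
\Err_p(M)=\Theta\big(M^{-(1+\alpha)/(\theta-\alpha)}\big)\quad\text{as }M\to\infty
\]
for $p=\infty$, and for all $p$ if the system is nonsingular.
\end{corollary}

\section{Applications}\label{sec:applications}
\subsection{Fully Actuated and Single-Input Agents}
For the model of \cite{source} on a periodic domain with $D>0$, we have $r=1$. Theorem~\ref{th:reach} then gives exact finite-time rejection of all heterogeneous drifts obeying a given uniform bound. For noisy phase oscillators with unknown bounded frequencies, with or without Kuramoto coupling, Theorem~\ref{th:finite} applies as well.

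At the other extreme, a single input field in dimension $n\ge2$ has $r=\infty$. The density of the full state then cannot be regulated exactly against all admissible drifts, even if $f_0$ makes each agent controllable.

\subsection{Unicycle Swarms in Unknown Environments}
Let $n=3$, with position $(x_1,x_2)$, heading $x_3$, and
\begin{equation}\label{eq:unicycle}
f_1=(\cos x_3,\sin x_3,0),\qquad f_2=(0,0,1).
\end{equation}
Here $r(x)=2$ everywhere. The drifts may include lateral slip, which no input can oppose directly.

\begin{theorem}[Optimal error for unicycles]\label{th:unicycle}
For \eqref{eq:unicycle}, every $p\in[1,\infty]$ and large $M$,
\[
\Err_p(M)=\begin{cases}0,&\alpha>1/2,\\ \exp\big(-\Theta(M^{4/3})\big),&\alpha=1/2,\\ \Theta\big(M^{-2(1+\alpha)/(1-2\alpha)}\big),&\alpha<1/2 .\end{cases}
\]
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:iff}, only $\alpha=1/2$ remains. Where $\cos x_3\ne0$, use the coordinates $\xi=(x_1,\tan x_3,x_2)$. Then $f_1=\cos x_3\,Z_1$ and $f_2=(1+\xi_2^2)Z_2$, where
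\[
Z_1=\partial_{\xi_1}+\xi_2\partial_{\xi_3},\qquad Z_2=\partial_{\xi_2}.
\]
These fields are left-invariant for the Heisenberg product $\xi\xi'=\xi+\xi'+\xi_2\xi_1'\nu_3$, with $\nu_3=(0,0,1)$. Their control distance $d$ satisfies $d(\xi,\xi+s\nu_3)=c\sqrt s$ for $s>0$. On the subgroup $\mathbb Z^3$, it is equivalent to the word metric.

We use two results of Naor and Young \cite[Theorems 1.1 and 1.6]{ny}, whose third coordinate is our $\xi_3-\xi_1\xi_2/2$. First, every smooth compactly supported $\varphi$ on $\R^3$ satisfies
\begin{multline}\label{eq:NY}
\Big(\int_0^\infty\Big[\frac{\|\varphi(\cdot+s\nu_3)-\varphi\|_1}{\sqrt s}\Big]^4\frac{\mathrm ds}s\Big)^{1/4}\\\le C\big(\|Z_1\varphi\|_1+\|Z_2\varphi\|_1\big).
\end{multline}
Second, for $R\ge2$, the ball of radius $R$ in $(\mathbb Z^3,d)$ admits a map $\Phi_0$ into the sequence space $\ell_1$ with
\begin{equation}\label{eq:embedding}
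\frac{c\,d(\xi,\xi')}{(\log R)^{1/4}}\le\|\Phi_0(\xi)-\Phi_0(\xi')\|_{\ell_1}\le d(\xi,\xi').
\end{equation}

\emph{Upper bound.} We claim that, on $\Omega$,
\begin{equation}\label{eq:L4}
\Big(\int_0^1\Big[\frac{\omega_1(\varphi,s)}{\sqrt s}\Big]^4\frac{\mathrm ds}s\Big)^{1/4}\le C\|\nF\varphi\|_1 .
\end{equation}
By approximation and \eqref{eq:sobolev}, it suffices to treat smooth $\varphi$ and to allow an extra term $C\|\varphi\|_1$ on the right. By a partition of unity, we may assume that $\varphi$ is supported in a short arc of headings.

Let $\nu$ be a planar unit vector parallel to none of these headings, and put $T(s)=\|\varphi(\cdot+s\nu)-\varphi\|_1$. Lift the position variables to $\R^2$. Multiply $\varphi$ by a cutoff equal to one within unit distance of a period cell, and rotate the plane so that $\nu$ points along $x_2$. Then \eqref{eq:NY} gives the required bound with $T$ in place of $\omega_1$.

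Since $T$ is even and subadditive, $\sup_{|s'|\le s}T(s')\le3\int_0^1T(us)\dd u$. By Minkowski's inequality, the bound also holds for this supremum. Two independent choices of $\nu$ control all planar translations. A translation by $s$ in $x_3$ costs at most $s\|\nF\varphi\|_1$. This proves \eqref{eq:L4}.

H\"older's inequality in \eqref{eq:Lambda} now gives $\Lambda(L)\le C(\log L)^{3/4}$. We may therefore take $L=\exp(cM^{4/3})$ in \eqref{eq:residual}, which proves the upper bound.

\emph{Lower bound.} For large $R$, take $\Phi_0$ as in \eqref{eq:embedding} on the ball of radius $CR$, with $\Phi_0(0)=0$. Choose a smooth compactly supported $\chi\ge0$ with $\sum_{k\in\mathbb Z^3}\chi(k^{-1}\xi)=1$. For $\xi\in[-1,3]^3$, define
\[
\Phi(\xi)=\frac1R\sum_{k\in\mathbb Z^3}\chi\big(k^{-1}(R\xi_1,R\xi_2,R^2\xi_3)\big)\Phi_0(k).
\]
At each $\xi$, the indices $k$ that contribute lie within bounded distance of one another. Hence $\Phi$, $Z_1\Phi$ and $Z_2\Phi$ have $\ell_1$ norm at most $C$. The derivatives of $\Phi$ up to order six have norm at most $CR^{12}$. Also, $\Phi(\xi)$ lies within $C/R$ of $\Phi_0(k)/R$ for each contributing $k$. By \eqref{eq:embedding}, for $\xi\in[0,1]^3$ and $1/R\le s\le1$,
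\[
\|\Phi(\xi+s\nu_3)-\Phi(\xi)\|_{\ell_1}\ge c\sqrt s\,(\log R)^{-1/4}.
\]

Multiply $\Phi$ by a cutoff supported in $(-1,3)^3$ and equal to one on $[0,2]^3$. Regard the components $\varphi_j$ of the product as functions on $\Omega$. With
\[
\mathcal N(\varphi)=\|\nF\varphi\|_1+\|\varphi\|_1+R^{-12}\|\varphi\|_{W^{6,1}},
\]
we have $\sum_j\mathcal N(\varphi_j)\le C$, while
\[
\sum_j\int_0^1s^{-3/2}\omega_1(\varphi_j,s)\dd s\ge c(\log R)^{3/4}.
\]
So a multiple $\varphi$ of some component has $\mathcal N(\varphi)=1$ and $\int_0^1s^{-3/2}\omega_1(\varphi,s)\dd s\ge c(\log R)^{3/4}$.

This integral is the $B^{1/2}_{1,1}$ seminorm of $\varphi$. It is equivalent to the norm of $\nabla\varphi$ in $B^{-1/2}_{1,1}$, whose dual is $C^{1/2}$ \cite[Ch.~3]{st}. Thus there is a field $v$ with $\|v\|_{C^{1/2}}\le1$ and $\int v\cdot\nabla\varphi\ge c(\log R)^{3/4}$.

Take $g=cv/\rd$, with $c$ small, and $\log R=CM^{4/3}$, with $C$ large. Then \eqref{eq:numerator} gives $\int\Psi\rd\ge1$. Since $W^{6,1}$ embeds in $C^2$ in dimension three, $\|\Psi\|_\infty\le CMR^{12}$. By \eqref{eq:test}, $\Err_1(M)\ge\exp(-CM^{4/3})$.
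\end{proof}

\section{Conclusions}\label{sec:conclusions}
A noisy population on a periodic domain can reject, exactly and with bounded inputs, disturbances that none of its members can cancel. For nonsingular underactuated systems, this is possible precisely when the H\"older exponent of the drifts exceeds $1-1/r$. Above this threshold a static local law suffices, and it carries over to large finite populations with averaged pairwise drifts. Below it, the same law applied to an observer attains the optimal order of error.

Several questions remain open. The proofs use noise in every direction to regularize the unmeasured densities, so they do not cover degenerate noise or $D=0$. Reflecting boundaries and targets that vanish are not treated. At $\alpha=1-1/r$, we place the error of a general nonsingular underactuated system only between $\exp(-CM^2)$ and $\exp(-cM)$, and we do not decide whether it can vanish for a singular one. Finally, Theorem~\ref{th:finite} gives no rate for $\varepsilon(\ell)$, which would be needed to size a swarm for a prescribed accuracy.

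\end{document}
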